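# The Exact Convergence Rate of A Priori Constrained Votes of Nearest Neighbor Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** P-MinCq learns a weighted majority vote under a constraint that caps the weight of each voter. In its main application, the voters are the $k$-NN classifiers built on the $m$ training examples, for all $k$, and the cap is proportional to $1/k$. We ask whether this vote approaches the Bayes risk $R^*$, and how fast. We work in $\mathbb R^d$ with a density of minimal mass, Hölder smoothness $\beta\le1$ and margin exponent $\alpha$. We prove that the expected excess risk is $O(m^{-\kappa\rho})$. Here $\kappa=\min\{1,\mu/(1-2R^*)\}$, $\mu$ is the margin parameter of the algorithm, and $\rho$ solves an explicit equation in Gamma functions. When $\alpha\beta<d$, we construct one distribution on which this order is attained for every fixed $\mu$. The exponent $\rho$ lies strictly between half the minimax exponent and the minimax exponent in dimension $2d$. The lower bound comes from a property of the learned weights: on our distribution, P-MinCq gives the largest allowed weight to almost all of its noisiest and most biased voters.

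## 1 Introduction

Combining the $k$-nearest neighbor ($k$-NN) classifiers for $k=1,2,\dots$ is a natural alternative to choosing $k$. Bellet et al. (2014) proposed to learn such a combination with P-MinCq, an extension of MinCq (Laviolette et al., 2011). The algorithm minimizes the empirical second moment of the margin while holding the first moment at a value $\mu$. The weight of the $k$-th voter is capped by $P_k\propto1/k$. This harmonic constraint was motivated by its median, which is close to the usual choice $k=\sqrt{m/2}$, and it performed well in experiments.

The existing theory does not say whether this vote converges to the Bayes classifier. The guarantee of Bellet et al. requires compression sequences of fewer than $m/2$ examples, whereas their voters use the whole sample. Moreover, the analyses of MinCq (see also Germain et al., 2015) control the risk through the $C$-bound. By the Cauchy–Schwarz inequality this bound is at least $2R^*$, so it cannot establish consistency on a noisy problem.

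Much more is known about rules that average the *labels* of the neighbors. Stone (1977) proved their consistency. Rates were obtained by Chaudhuri and Dasgupta (2014) and Gadat et al. (2016), and optimal weights by Samworth (2012). The ensemble of Hassanat et al. (2014) is also a weighted sum of labels, and Balsubramani et al. (2019) select a single $k$ at each point. These results do not cover P-MinCq, which averages *thresholded decisions* with learned weights of either sign.

In this paper, we determine the rate of P-MinCq up to constant factors. First, under standard nonparametric assumptions with $\beta\le1$, we bound its expected excess risk by $Cm^{-\kappa\rho}$. To our knowledge this is the first proof that the algorithm is consistent with these voters. Second, for $\alpha\beta<d$, we prove a matching lower bound for the solution of the quadratic program itself. Both results also cover the vote with fixed weights $1/k$. They hold whether the training margins are computed by resubstitution or by leave-one-out.

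The exponent comes from the logarithmic time that a random walk spends below zero. The law of large numbers for this quantity is due to Erdős and Hunt (1953). Large deviation principles for such logarithmic averages were proved by March and Seppäläinen (1997) and Heck (1998). The Gamma function relation that we use was derived for the Ornstein–Uhlenbeck process by Majumdar and Bray (2002, Eq. (51)), with a path integral. We need estimates for the discrete walk, at a stopping time and up to constants. We obtain them from an exact martingale.

Section 2 sets up the problem and Section 3 states the main results. Section 4 proves the upper bound. Section 5 describes the distribution and the learned weights behind the lower bound. The technical proofs are in the appendices.

## 2 Notations and Background

### 2.1 Preliminaries

The sample $S=\{(X_i,Y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $D$ on $\mathbb R^d\times\{-1,+1\}$ with input marginal $\nu$. Let
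$$s(x)=\mathbb E[Y\mid X=x],\qquad \Delta(x)=|s(x)|,\qquad h^*=\operatorname{sign}s,$$
with $\operatorname{sign}0=1$. Then $\mathbb E\Delta(X)=1-2R^*$. The excess risk of a classifier $h$ is
$$\mathcal E(h)=R_D(h)-R^*=\int\Delta\,I[h\ne h^*]\,d\nu .$$
We use the following assumptions, with $\alpha>0$ and $0<\beta\le1$.

- **(A1)** $\nu$ has a density, and $\nu(B(x,r))\ge c_\nu r^d$ for all $x$ in its support and $r\le1$.
- **(A2)** $|s(x)-s(x')|\le L\|x-x'\|^\beta$ on the support, with $L\ge1$.
- **(A3)** $\nu(\Delta\le t)\le C_\nu t^\alpha$ for all $t>0$.

We put $\gamma=d/\beta\ge1$. For $\alpha\beta\le d$, the minimax rate under assumptions of this type is $m^{-(1+\alpha)/(\gamma+2)}$ (Audibert and Tsybakov, 2007).

The letters $c,C$ denote positive constants that do not depend on $m$ and may change from line to line. We write $\asymp$ for equality up to such constants. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(m^{-b})$ for every $b$.

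### 2.2 P-MinCq with nearest neighbor voters

Let $h_k$ be the Euclidean $k$-NN classifier. For even $k$, a tied vote is broken by dropping the farthest neighbor, so that $h_{2l}=h_{2l-1}$.

At a training point, the voters may either count the point as its own first neighbor (resubstitution, $n=m$ voters) or omit it (leave-one-out, $n=m-1$ voters). All our statements hold for both conventions. We write $\hat{\mathbb E}$ for the average over the training points.

Let $H=\sum_{k\le n}1/k$ and $P_k=1/(kH)$. A $\mathbf P$-aligned posterior $Q$ gives $h_k$ the signed weight $2Q_k-P_k=P_k\theta_k$, with $\theta_k\in[-1,1]$. Define
$$f_\theta=\frac1H\sum_{k=1}^n\frac{\theta_k}{k}h_k,\qquad \Theta=\sum_{k=1}^n\frac{\theta_k}{k}.$$
In these variables, Algorithm 2 of Bellet et al. (2014) is
$$\min_{\theta\in[-1,1]^n}\hat{\mathbb E}f_\theta^2\qquad\text{subject to}\qquad\hat{\mathbb E}[Yf_\theta]=\mu.\tag{1}$$

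**Definition 1** The vote $B_\mu$ is $\operatorname{sign}f_\theta$, where $\theta$ is any measurably chosen solution of (1). If (1) is infeasible, we take $\theta\equiv1$.

The choice $\theta\equiv1$ is the *a priori vote* $\operatorname{sign}\sum_kh_k/k$. It equals $B_\mu$ for every $\mu>1$.

## 3 The Rate of Convergence

### 3.1 The exponent

For $p>-1/2$, let $G(p)=\Gamma(p+\frac12)/\Gamma(p)$, with $G(0)=0$.

**Proposition 1** *For every $q>0$, the equation*
$$G\Big(\frac q2-\gamma\rho\Big)+G\Big(\frac q2-(\gamma+2)\rho\Big)=0\tag{2}$$
*has a unique root $\rho(q)$ in $\big(0,\frac{q+1}{2\gamma+4}\big)$. It satisfies*
$$\frac{q}{2\gamma+4}<\rho(q)<\frac q{2\gamma+2},$$
*and $\rho(q)/q$ is strictly decreasing in $q$.*

*Proof* See Appendix A.2.

From now on,
$$\rho=\rho(1+\alpha),\qquad \kappa=\min\Big\{1,\frac{\mu}{1-2R^*}\Big\}.$$

### 3.2 Main results

**Theorem 1** *Under (A1)–(A3), for all $m\ge2$ and $\mu>0$,*
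$$\mathbb E\,\mathcal E(B_\mu)\le C\,m^{-\kappa\rho},$$
*where $C$ depends only on $d$ and the constants in the assumptions.*

**Theorem 2** *Suppose that $\alpha\beta<d$. There is a distribution $D$, satisfying (A1)–(A3) for some constants, with the following property. For every fixed $\mu>0$ and $\delta\in(0,1)$, there is $c>0$ such that*
$$\liminf_{m\to\infty}\ \Pr\big(\mathcal E(B_\mu)\ge c\,m^{-\kappa\rho}\big)\ge1-\delta .$$
*In particular, $\mathbb E\,\mathcal E(B_\mu)\asymp m^{-\kappa\rho}$ on $D$, and the a priori vote has expected excess risk of exact order $m^{-\rho}$.*

These results have three consequences.

*The margin parameter multiplies the exponent.* Since $\kappa\ge\min\{1,\mu\}$, P-MinCq is consistent under (A1)–(A3) whenever $\mu\ln m\to\infty$. On $D$, halving a value $\mu\le1-2R^*$ halves the exponent. No fixed $\mu$ improves on the order achieved by the a priori vote. By a union bound, neither does cross-validation over a fixed finite grid.

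*The vote loses more than a doubling of the dimension.* Proposition 1 gives
$$\frac12\cdot\frac{\beta(1+\alpha)}{2\beta+d}<\rho<\frac{\beta(1+\alpha)}{2\beta+2d}.$$

*On $D$, the vote is slower than its median voter.* By (4) below, the single classifier with $k\asymp\sqrt m$ has exponent at least $(1+\alpha)\min\{\frac14,\frac1{2\gamma}\}$, which exceeds $\rho$. For example, take $d=2$ and $\alpha=\beta=1$. The median voter attains the minimax rate $m^{-1/2}$. Equation (2) becomes $G(1-2\rho)+G(1-4\rho)=0$, whose root is $\rho\approx0.298$.

## 4 The Weight of the Wrong Voters

Define
$$W_k(x)=I[h_k(x)\ne h^*(x)],\qquad V(x)=\sum_{k\le n}\frac{W_k(x)}k,\qquad F=h^*f_\theta .$$
Then
$$HF=\Theta-2\sum_k\frac{\theta_kW_k}{k}\ \ge\ \Theta-2V.\tag{3}$$

The following picture guides the proof. At a point with margin $\Delta$, the voters with $k\gtrsim m\Delta^\gamma$ may all be misled by distant examples. They contribute up to about $\gamma\ln(1/\Delta)$ to $V$. The voters with $k\lesssim\Delta^{-2}$ behave like the signs of a symmetric random walk. The vote can fail when these two groups together reach $\Theta/2$.

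### 4.1 A random walk estimate

Under $\Pr_t$, let $(\xi_k)$ be a walk from $0$ with i.i.d. steps in $\{-1,+1\}$ of mean $t$. Put
$$\sigma_l=\operatorname{sign}\xi_{2l-1},\qquad A_l=\sum_{i\le l}\frac{I[\sigma_i=-1]}{i},\qquad N_z=\min\Big\{l\ge1:A_l+\frac\gamma2\ln l\ge z\Big\}.$$

**Lemma 1** *The following hold uniformly in $z\ge0$.*

*(i) For each $q>0$, $\ \mathbb E_0N_z^{-q/2}\asymp e^{-2\rho(q)z}$.*

*(ii) For each $t_0<1$ there is $c>0$ such that, for $0<t\le t_0$,*
$$\Pr\nolimits_t(N_z\le\lceil t^{-2}\rceil)\ge c\Pr\nolimits_0(N_z\le\lceil t^{-2}\rceil).$$

*Proof* See Appendix A.3.

### 4.2 Proof of the upper bound

A *query* is either an independent test input or one of the training inputs. Let
$$\varepsilon_k=\max\{k^{-1/2},(k/m)^{1/\gamma}\}.$$

**Lemma 2** *Assume (A1)–(A3). There is $C_1$ such that, given a query at $x$ with $\Delta(x)\ge C_1(k/m)^{1/\gamma}$,*
$$\Pr(W_k(x)=1)\le2e^{-ck\Delta(x)^2}.$$
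*Moreover, averaging over the sample and the query, for $u\in\{0,1\}$ and all real $z$,*
$$\mathbb E[\Delta^uW_k]\le C\varepsilon_k^{\alpha+u},\tag{4}$$
$$\mathbb E\big[\Delta^uI[V\ge z]\big]\le Ce^{-2\rho(\alpha+u)z}+Cm^{-(\alpha+u)/\gamma}.\tag{5}$$

*Proof* See Appendix A.4.

The next lemma shows that the margin constraint fixes the total weight $\Theta$. Write $e_k=\hat{\mathbb E}W_k$ and $Z=Yh^*(X)$.

**Lemma 3** *Assume (A1)–(A3). W.o.p., $\sum_ke_k/k\le C$ and*
$$\big|H\,\hat{\mathbb E}[Yf_\theta]-(1-2R^*)\Theta\big|\le C\quad\text{for all }\theta\in[-1,1]^n.$$

*Proof* See Appendix A.5.

**Proof of Theorem 1** By (A3), $1-2R^*\ge c$. On the event of Lemma 3, every feasible $\theta$ therefore satisfies $\Theta\ge\kappa H-C$. The vector $\theta\equiv1$ satisfies this too. By (3), $B_\mu(x)\ne h^*(x)$ then implies $V(x)\ge(\kappa H-C)/2$. Apply (5) with $u=1$, and use $H=\ln m+O(1)$ and $\rho<(1+\alpha)/\gamma$. ∎

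If $\mu$ is fixed and $\kappa<1$, Lemma 3 also shows that w.o.p. the vector $\theta\equiv1$ has empirical margin above $\mu$. A multiple of it is then feasible. If $\kappa=1$, we always have $\Theta\le\kappa H$. Hence, for every fixed $\mu$, w.o.p.
$$|\Theta-\kappa H|\le C.\tag{6}$$

## 5 The Weights Learned by P-MinCq

Theorem 1 uses only the constraints of (1). One might expect the objective to improve the rate by moving weight toward the accurate voters. We now show that it can do the opposite. Throughout this section, $\alpha<\gamma$, that is, $\alpha\beta<d$.

### 5.1 A distribution with islands at all scales

The construction uses small separated cells, as in Audibert and Tsybakov (2007), with one family of cells at each scale. Let
$$\omega=2^{-\alpha\beta/d}\in(\tfrac12,1),\qquad K=\frac{9\sqrt d}{1-\omega},\qquad s_j=2^{-j\beta}.$$
For $j\ge1$, *level $j$* is the cube
$$U_j=(K\omega^j,0,\dots,0)+\big[0,\ 2^{-j}\lceil2^j\omega^j\rceil\big]^d,$$
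divided into cells of side $2^{-j}$.

In each cell, rescaled to $[0,1]^d$, call $[\frac15,\frac25]^d$ the *positive cube* and $[\frac35,\frac45]^d$ the *negative cube*. Let $\nu$ be uniform on the union of all these small cubes. At level $j$, set $s=\eta s_j$ on the positive cubes and $s=-s_j$ on the negative ones. Set $s(0)=0$. Let $E_j$ be the union of the positive cubes of level $j$.

**Lemma 4** *For a small enough $\eta\in(0,1)$, this distribution $D$ satisfies (A1)–(A3) and the following.*

*(i) $\nu(B(x,r))\le Cr^d$, $\ \nu(E_j)\asymp s_j^\alpha$, and $U_j$ is at distance at least $\omega^j$ from every other level.*

*(ii) There is $C_2$ with the following property. Fix $a<1/(\gamma+2)$ and $c>0$. Given a query in $E_j$ with $s_j\ge cm^{-a}$, w.o.p. $W_k=1$ for all $k$ with $C_2ms_j^\gamma\le k\le n$. This is uniform in $j$ and in the query.*

*Proof* See Appendix A.6.

Among power laws, only the harmonic weights give a consistent a priori vote on $D$. Consider weights $k^{-b}$. If $b>1$, a bounded number of voters holds the majority, and on $E_1$ they are all wrong with probability bounded below. If $b<1$, then for a large fixed $j$ the voters in (ii) hold the majority, so $E_j$ is misclassified.

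### 5.2 Saturation of the constraint

For $a>0$, let
$$\mathcal K_a=\{k\le n:\varepsilon_k\ge m^{-a}\}=\{k\le n:\ k\le m^{2a}\text{ or }k\ge m^{1-\gamma a}\}.$$
These are the voters with the most noise or the most bias.

**Proposition 2** *On $D$, fix $\mu>0$ and $0<a<\kappa\rho(\alpha)/\alpha$. For the vector $\theta$ of Definition 1, the sum $\sum_{k\in\mathcal K_a}(1-\theta_k)/k$ is bounded in probability as $m\to\infty$.*

*Proof* See Appendix A.7.

Since $\sum_{k\in\mathcal K_a}1/k\asymp\ln m$, almost all of these voters, counted with their prior weights, receive the largest allowed weight. The reason is that they disagree with $h^*$ mostly where $\Delta$ is small. Shrinking $f_\theta$ there lowers the second moment at almost no cost in the first.

Proposition 1 gives $\rho/(1+\alpha)<\rho(\alpha)/\alpha$. This strict inequality ensures that the saturated range contains the voters responsible for the rate. Theorem 2 is deduced from it in Appendix A.8.

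## 6 Conclusion and Future Research

Under (A1)–(A3), P-MinCq with $k$-NN voters and the harmonic constraint converges at rate $m^{-\kappa\rho}$, and this cannot be improved in general when $\alpha\beta<d$. The constraint alone guarantees this rate, and on our distribution the objective does not improve it. The lower bound is asymptotic and concerns one distribution, so it does not conflict with the finite-sample gains reported by Bellet et al. (2014).

Two questions remain open: the exponent for smoothness $\beta>1$, and whether another objective can reach the minimax rate under the same harmonic caps.

## A Appendices

### A.1 Tools

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use four facts.

**(T1)** If $\nu$ has a density, then almost surely each sample point is among the $k$ nearest neighbors of at most $C_dk$ other sample points (Devroye et al., 1996, Corollary 11.1).

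**(T2)** W.o.p., every ball of $\nu$-mass at least $(\ln m)^2/m$ has empirical mass between half and twice its $\nu$-mass. This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

**(T3)** Write $(a)_l=a(a+1)\cdots(a+l-1)$. For $y>\max\{0,a+b\}$, Gauss's formula states that
$$\sum_{l\ge0}\frac{(a)_l(b)_l}{l!\,(y)_l}=\frac{\Gamma(y)\Gamma(y-a-b)}{\Gamma(y-a)\Gamma(y-b)}.$$

**(T4)** Under (A3), for $u\in\{0,1\}$ and $t,v>0$, we have $\mathbb E[\Delta^ue^{-(\Delta/t)^v}]\le C_vt^{\alpha+u}$. To see this, split $\Delta/t$ into dyadic ranges.

### A.2 Proof of Proposition 1

Integrating by parts with the primitive $2\sqrt{x/(1-x)}$ gives, for $p>-1/2$,
$$\int_0^1\frac{1-x^p}{x^{1/2}(1-x)^{3/2}}\,dx=2p\int_0^1x^{p-1/2}(1-x)^{-1/2}dx=2\sqrt\pi\,G(p).$$
So $G$ is strictly increasing and strictly concave, and $G(p)\to-\infty$ as $p\downarrow-1/2$.

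The left side of (2) is therefore strictly decreasing in $\rho$. It is positive at $q/(2\gamma+4)$ and tends to $-\infty$ at $(q+1)/(2\gamma+4)$. This gives existence, uniqueness and the lower bound. At the root,
$$p_+:=\frac q2-\gamma\rho(q)>0,\qquad p_-:=\frac q2-(\gamma+2)\rho(q)\in(-\tfrac12,0).$$
Strict concavity gives $G(\frac{p_++p_-}2)>0$. Hence $p_++p_->0$, which is the upper bound.

Let $\lambda>1$. If $\lambda p_->-1/2$, strict concavity and $G(0)=0$ give
$$G(\lambda p_+)+G(\lambda p_-)<\lambda\big(G(p_+)+G(p_-)\big)=0,$$
so $\rho(\lambda q)<\lambda\rho(q)$. If $\lambda p_-\le-1/2$, then $\lambda\rho(q)\ge(\lambda q+1)/(2\gamma+4)>\rho(\lambda q)$. ∎

### A.3 Proof of Lemma 1

We count time in pairs of steps, and call $l$ a *zero* if $\xi_{2l}=0$. Under $\Pr_0$, the excursions between zeros are i.i.d. Each has a fair sign, which is the value of $\sigma_l$ throughout the excursion, and an independent length $T$. The generating function of $T$ is $1-\sqrt{1-x}$, so
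$$\Pr(T=l)=-\frac{(-\frac12)_l}{l!}\asymp l^{-3/2}.$$

*The martingale.* With $p_\pm$ as in Appendix A.2, define
$$M_l=\prod_{i=1}^l\Big(1-\frac{p_{\sigma_i}}{i+q}\Big).$$
All factors are positive. Since $p_+-p_-=2\rho(q)$,
$$M_l\asymp l^{-p_+}e^{2\rho(q)A_l}.\tag{7}$$

Consider an excursion of sign $\sigma$ that starts at the zero $l$, and put $y=l+1+q$. It multiplies $M$ by $(y-p_\sigma)_T/(y)_T$. By (T3), the mean of this factor over $T$ is
$$1-\sum_{i\ge0}\frac{(-\frac12)_i(y-p_\sigma)_i}{i!\,(y)_i}=1-\frac{G(p_\sigma)}{G(y)}.$$
Averaging over the sign gives exactly $1$, by (2). Thus $M$, observed at successive zeros, is a martingale.

Write $N=N_z$, and let $\tau$ be the first zero with $\tau\ge N$. The number of excursions up to $\tau$ is a stopping time. It is bounded because $N\le\lceil e^{2z/\gamma}\rceil$. Hence $\mathbb E_0M_\tau=1$.

*From $\tau$ to $N$.* As in the construction of Azéma (1985), we condition on signs and zeros only. Let $\tau_-$ be the last zero strictly before $N$, and let $r=N-\tau_-$. Given $N$, $\tau_-$ and $\sigma_1,\dots,\sigma_N$, the length $\tau-\tau_-$ has the law of $T$ conditioned on $T\ge r$. Also,
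$$1\le\frac\tau N\le\frac{\tau-\tau_-}{r},\qquad \frac{M_\tau}{M_N}\asymp\Big(\frac\tau N\Big)^{-p_{\sigma_N}}.$$
Since $|p_-|<1/2$, we have uniformly in $r$
$$\Pr(T\le2r\mid T\ge r)\ge c,\qquad \mathbb E\big[(T/r)^{|p_-|}\mid T\ge r\big]\le C.\tag{8}$$
The conditional mean of $M_\tau/M_N$ therefore lies between two positive constants. It follows that $\mathbb E_0M_N\asymp1$.

The increments of $A_l+\frac\gamma2\ln l$ are bounded, so $A_N=z-\frac\gamma2\ln N+O(1)$. By (7), $M_N\asymp N^{-q/2}e^{2\rho(q)z}$. This proves (i).

For (ii), put $l=\lceil t^{-2}\rceil$. The likelihood ratio of $\Pr_t$ to $\Pr_0$ at the zero $\tau$ is $(1-t^2)^\tau$. Therefore
$$\Pr\nolimits_t(N\le l)\ge(1-t^2)^{2l}\Pr\nolimits_0(N\le l,\ \tau\le2N)\ge c\Pr\nolimits_0(N\le l),$$
where the last step uses (8). ∎

### A.4 Proof of Lemma 2

Fix the query $x$ and write $\Delta=\Delta(x)>0$. Let $J$ be the number of its neighbors within distance $(\Delta/2L)^{1/\beta}$. By (A1) and Chernoff's bound,
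$$\Pr(J<c_1m\Delta^\gamma)\le e^{-cm\Delta^\gamma}.\tag{9}$$
Given the inputs, the labels of the first $J$ neighbors are independent. After multiplication by $h^*(x)$, their means are at least $t:=\Delta/2$, by (A2). This includes the query's own label under resubstitution.

With $C_1=c_1^{-1/\gamma}$, the first claim follows from (9) and Hoeffding's inequality. Then (A3) and (T4) give (4).

For (5), couple these $J$ signed labels so that they dominate the steps of a walk with law $\Pr_t$. Suppose that $J\ge c_1m\Delta^\gamma$. The voters with $k>J$ contribute at most $\ln(m/J)\le\gamma\ln(1/\Delta)+C$ to $V$. The others contribute at most $A_{\lceil J/2\rceil}+1$, because $\sum_l(\frac1{2l-1}+\frac1{2l}-\frac1l)<1$.

So $V\ge z$ implies that
$$N'=\min\{l\ge0:A_l+\gamma\ln(1/\Delta)\ge z'\}$$
is finite, where $z'=z-C$ and $A_0=0$.

At this time $\xi_{2N'}\le0$, since either $N'=0$ or $\sigma_{N'}=-1$. The likelihood ratio at step $2N'$ is therefore at most $(1-t^2)^{N'}$. Moreover,
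$$N_{z'}\le\max\{N',\lceil\Delta^{-2}\rceil\}\le N'+2\Delta^{-2}.$$
It follows that
$$\Pr\nolimits_t(N'<\infty)\le\mathbb E_0e^{-t^2N'}\le C\,\mathbb E_0e^{-\Delta^2N_{z'}/4}.$$

Multiply by $\Delta^u$ and integrate over $x$. By (T4), the result is at most $C\,\mathbb E_0N_{z'}^{-(\alpha+u)/2}$. Lemma 1(i) bounds this by $Ce^{-2\rho(\alpha+u)z}$; for $z'<0$ that bound is trivial. Finally, by (T4), the event in (9) contributes at most $Cm^{-(\alpha+u)/\gamma}$. ∎

### A.5 Proof of Lemma 3

First let $k\le m^{1/8}$. By (T1), replacing one example changes $e_k$ by at most $Ck/m$. McDiarmid's inequality and (4) give $e_k\le C\varepsilon_k^\alpha+m^{-1/8}$ w.o.p.

Now let $k>m^{1/8}$, and put $t_k=\max\{C_1(k/m)^{1/\gamma},m^{-1/32}\}$. By the first claim of Lemma 2, w.o.p. $W_k=0$ at every training point with $\Delta\ge t_k$. By (A3) and Hoeffding's inequality, w.o.p. the other training points form a fraction at most $Ct_k^\alpha+m^{-1/8}$.

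Take a union bound over $k$. Since $\sum_k\varepsilon_k^\alpha/k\le C$, we obtain $\sum_ke_k/k\le C$. Finally,
$$H\,\hat{\mathbb E}[Yf_\theta]=\Theta\,\hat{\mathbb E}Z-2\sum_k\frac{\theta_k}k\hat{\mathbb E}[ZW_k].$$
Here $|\hat{\mathbb E}[ZW_k]|\le e_k$, and $|\hat{\mathbb E}Z-(1-2R^*)|\le m^{-1/4}$ w.o.p. ∎

### A.6 Proof of Lemma 4

*Geometry.* The side of $U_j$ lies in $[\omega^j,2\omega^j]$, so $U_j$ lies within $2\sqrt d\,\omega^j$ of the point $(K\omega^j,0,\dots,0)$. Let $x\in U_j$ with $j>i$. The choice of $K$ has two consequences:

- the distance from $x$ to $U_i$ is at least $\omega^i$;
- every point of $U_{i+1}$ is closer to $x$ than every point of $U_i$.

We also have $\nu(E_j)\asymp\nu(U_j)\asymp\omega^{jd}=s_j^\alpha$, and the density of $\nu$ is bounded. This proves (i).

*The assumptions.* (A3) follows by summing a geometric series. Two distinct small cubes, the coarser one at level $i$, are at distance at least $2^{-i}/5$. Their values of $s$ differ by at most $2s_i$. This gives (A2).

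For (A1), let $x\in U_j$ be in the support, let $r\le1$, and put $K'=K+2\sqrt d$. In each of the following cases, $B(x,r)$ has mass at least $cr^d$.

- If $r\le2\sqrt d\,2^{-j}$, use the small cube containing $x$.
- If $2\sqrt d\,2^{-j}\le r\le\operatorname{diam}U_j$, the ball contains every cell of $U_j$ that meets $B(x,r/2)$. The negative cubes of these cells alone have mass at least $cr^d$.
- If $\operatorname{diam}U_j<r\le2K'\omega^j$, the ball contains $U_j$.
- If $r>2K'\omega^j$, the ball contains $B(0,r/2)$, and hence a level $U_i$ with $\omega^i\asymp r$. The same holds for a ball centered at $0$.

*Averages over balls.* Let $x\in E_j$ and $r\ge2\sqrt d\,2^{-j}$. Let $i\le j$ be the smallest index of a level met by $B=B(x,r)$. We claim that the negative cubes of levels $i$ and $i+1$ carry at least a fraction $c'$ of $\nu(B)$, where $c'>0$ does not depend on $\eta$.

If $i=j$ and $r\le\operatorname{diam}U_j$, this follows from the second case above and $\nu(B)\le Cr^d$. Otherwise $B$ contains $U_i$ or $U_{i+1}$ entirely, while $\nu(B)\le\sum_{l\ge i}\nu(U_l)\le C\omega^{id}$. The claim follows.

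On those negative cubes $s\le-s_i/2$, and $s\le\eta s_i$ throughout $B$. Choose $\eta=c'/4$. The $\nu$-average of $s$ over $B$ is then at most $-c's_j/4$.

*Proof of (ii).* The ball $B(x,2\sqrt d\,2^{-j})$ has mass at most $Cs_j^\gamma$. If $C_2$ is large and $k\ge C_2ms_j^\gamma$, then w.o.p. it contains fewer than $k/2$ sample points.

Apart from the query itself, $h_k(x)$ uses its $k'$ nearest sample points for some $k'\ge k-2$. Condition on the distance $r$ to the next sample point, with $r=\infty$ if there is none. These $k'$ examples are then i.i.d. from $D$ restricted to $B(x,r)$. When $r\ge2\sqrt d\,2^{-j}$, their labels have mean at most $-c's_j/4$.

Since $ks_j^2\ge cm^{1-a(\gamma+2)}$, Hoeffding's inequality shows that w.o.p. their sum is below $-1$. The query's own label cannot change the sign. A union bound over $k$ concludes. ∎

### A.7 Proof of Proposition 2

If $\kappa=1$, the claim follows from (6). Assume $\kappa<1$, so that (1) is feasible w.o.p. Choose $a'>a$ and $\kappa'<\kappa$ with $a'\alpha<\kappa'\rho(\alpha)$. By Proposition 1,
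$$a<a'<\frac{\kappa}{2\gamma+2}.\tag{10}$$
Below, the *weight* of a set of indices is the sum of $1/k$ over the set.

**Step 1: optimality conditions.** The constraints of (1) are linear. So there is a multiplier $\lambda$ such that the numbers $g_k=\hat{\mathbb E}[(f_\theta-\lambda Y)h_k]$ satisfy
$$\theta_k>-1\Rightarrow g_k\le0,\qquad\theta_k<1\Rightarrow g_k\ge0.$$
Put $g=\hat{\mathbb E}[F-\lambda Z]$. Since $h_k=h^*(1-2W_k)$,
$$g_k=g-2\hat{\mathbb E}[(F-\lambda Z)W_k].\tag{11}$$

By (6), $\sum_k(1-\theta_k)/k=(1-\kappa)H+O(1)$. Thus $\{k:\theta_k=-1\}$ has weight at most $(1-\kappa)H/2+C$, and $\{k:\theta_k<1\}$ has weight at least $(1-\kappa)H/2-C$.

By (10), the complement of $\mathcal K_{a'}$ has weight at least $(1-\kappa)H-C$. Its indices with $\theta_k>-1$ therefore have weight at least $cH$. By (4),
$$\mathbb E\sum_{k\notin\mathcal K_{a'}}\frac{e_k}k\le CHm^{-a'\alpha}.$$
Hence there is an index $k_1$ with $\theta_{k_1}>-1$ and $e_{k_1}=O_P(m^{-a'\alpha})$. Similarly, Lemma 3 provides an index $k_2$ with $\theta_{k_2}<1$ and $e_{k_2}\le C/H$.

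Since $|F|\le1$, equation (11) gives
$$-2(1+|\lambda|)e_{k_2}\le g\le2(1+|\lambda|)e_{k_1}.$$
By (3), (6) and Lemma 3, $\hat{\mathbb E}F\to\kappa$ in probability. Also $\hat{\mathbb E}Z\to1-2R^*$. It follows that $\lambda\to\kappa/(1-2R^*)$ in probability, and that $g\le O_P(m^{-a'\alpha})$.

By (5) with $u=0$, the fraction of training points with $V\ge\kappa'H/2$ is $O_P(m^{-a'\alpha})$. At all other training points, (3) and (6) give $F\ge\zeta:=(\kappa-\kappa')/2$ for large $m$. Put $\lambda_0=2/(1-2R^*)$. With probability tending to one, $0<\lambda\le\lambda_0$ and
$$g_k\le-2\zeta e_k+2\lambda\,\hat{\mathbb E}[ZW_k]+O_P(m^{-a'\alpha})\quad\text{for all }k,\tag{12}$$
with a remainder that does not depend on $k$.

**Step 2: a variance bound.** Let $\mathbf X=(X_1,\dots,X_m)$. Let $\mathcal G$ be the event that the conclusion of (T2) holds, and that each $E_j$ of mass at least $(\ln m)^2/m$ has empirical mass at least $\nu(E_j)/2$. This event depends only on $\mathbf X$ and holds w.o.p.

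Put $v_k=(k+\ln^2m)/m$. On $\mathcal G$, the $k$ nearest neighbors of any query lie within distance $r_k=Cv_k^{1/d}$. Every ball of radius $2r_k$ centered on the support has $\nu$-mass and empirical mass at most $Cv_k$.

Let $\pi$ be $\nu$ or the empirical measure. Suppose that, given $\mathbf X$, the variable $\phi(x)\in[-1,1]$ depends only on the labels within distance $r_k$ of $x$. Its values at points more than $2r_k$ apart are conditionally independent. Any other covariance is at most $2\mathbb E[|\phi(x)|\mid\mathbf X]$. So, on $\mathcal G$,
$$\operatorname{Var}\Big(\int\phi\,d\pi\ \Big|\ \mathbf X\Big)\le Cv_k\,\mathbb E\Big[\int|\phi|\,d\pi\ \Big|\ \mathbf X\Big].\tag{13}$$

We also record that, for large $m$ and on $\mathcal G$,
$$x\in E_j,\ \ s_j\ge m^{-a}/2,\ \ k\le m^{2a}\quad\Longrightarrow\quad\text{the $k$ nearest neighbors of $x$ lie in }U_j.\tag{14}$$
Indeed, $r_k^d=O(m^{2a-1})=o(m^{-a\gamma})$ by (10), while $\omega^{jd}=s_j^\alpha\ge cm^{-a\gamma}$. Lemma 4(i) then applies.

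**Step 3: $e_k$ is rarely small.** We show that there is $c_0>0$ such that, for $k\in\mathcal K_a$,
$$\Pr(\mathcal G,\ e_k<c_0\varepsilon_k^\alpha)\le Cv_k\varepsilon_k^{-\alpha}.\tag{15}$$

Suppose that $k\le m^{2a}$, so that $\varepsilon_k=k^{-1/2}$. Take the smallest $j\ge1$ with $s_j\le\varepsilon_k$. Then $s_j\ge\varepsilon_k/2$. By (14), the neighbors of a training point in $E_j$ have label means at most $s_j$.

A walk with drift $s_j\le\min\{k^{-1/2},2^{-\beta}\}$ is negative at any given odd time up to $k$ with probability at least $c$. This follows from the Berry–Esseen theorem for large times, and by taking all steps negative for bounded times. Thus $\mathbb E[e_k\mid\mathbf X]\ge c\varepsilon_k^\alpha$ on $\mathcal G$. Now (13) and Chebyshev's inequality give (15).

Suppose instead that $k\ge m^{1-\gamma a}$, so that $\varepsilon_k=(k/m)^{1/\gamma}$. Take the smallest $j\ge1$ with $C_2ms_j^\gamma\le k$. Then $s_j\asymp\varepsilon_k$. By Lemma 4(ii), w.o.p. $W_k=1$ at every training point in $E_j$. This gives (15) again.

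**Step 4: $\hat{\mathbb E}[ZW_k]$ is rarely large.** With the other labels fixed, $W_k(X_i)$ is a nonincreasing function of $Z_i$; under leave-one-out it is constant. Since $\mathbb E[Z_i\mid\mathbf X]=\Delta(X_i)$,
$$\mathbb E\big[\hat{\mathbb E}[ZW_k]\mid\mathbf X\big]\le\mathbb E\big[\hat{\mathbb E}[\Delta W_k]\mid\mathbf X\big].$$
By (4), the right side has mean at most $C\varepsilon_k^{1+\alpha}$. Apply Markov's inequality to it. For the fluctuation around the conditional mean, apply Chebyshev's inequality with (13) and (4). With $c_3=\zeta c_0/(2\lambda_0)$, we get
$$\Pr\big(\mathcal G,\ \hat{\mathbb E}[ZW_k]>c_3\varepsilon_k^\alpha\big)\le C\varepsilon_k+Cv_k\varepsilon_k^{-\alpha}.\tag{16}$$

**Step 5: conclusion.** Call $k\in\mathcal K_a$ *bad* if $e_k<c_0\varepsilon_k^\alpha$ or $\hat{\mathbb E}[ZW_k]>c_3\varepsilon_k^\alpha$. Because $\alpha<\gamma$,
$$\sum_{k\le n}\frac{\varepsilon_k+v_k\varepsilon_k^{-\alpha}}k\le C+\sum_{k\le n}\frac{(k/m)^{1-\alpha/\gamma}+m^{\alpha/\gamma-1}\ln^2m}{k}\le C.$$
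By (15) and (16), the weight of the bad indices is bounded in probability.

For all other $k\in\mathcal K_a$ simultaneously, (12) gives
$$g_k\le-\zeta c_0m^{-a\alpha}+O_P(m^{-a'\alpha}).$$
This is negative with probability tending to one, and $g_k<0$ forces $\theta_k=1$. ∎

### A.8 Proof of Theorem 2

By Proposition 1, we can choose $a_0$ and $a$ with
$$\frac{\kappa\rho}{1+\alpha}<a_0<a<\frac{\kappa\rho(\alpha)}{\alpha}<\frac1{2\gamma+2}.$$
By Proposition 2, there is a constant $\Lambda$ such that, for large $m$,
$$\sum_{k\in\mathcal K_a}\frac{1-\theta_k}k\le\Lambda\tag{17}$$
with probability at least $1-\delta$. Let $\mathcal J=\{j\ge1:s_j\ge m^{-a_0}\}$ and $l_j=\lceil s_j^{-2}\rceil$. For $j\in\mathcal J$ and large $m$, we have $2l_j\le m^{2a}<C_2ms_j^\gamma$.

*Points that are misclassified.* Call a test point $x\in E_j$, with $j\in\mathcal J$, *regular* if

- $W_k(x)=0$ for all $k\notin\mathcal K_a$, and
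- $W_k(x)=1$ for all $k$ with $C_2ms_j^\gamma\le k\le n$.

Each such point is regular w.o.p. The first condition follows from Lemma 2, since $\Delta(x)\ge\eta m^{-a_0}$ and $\varepsilon_k<m^{-a}$. The second is Lemma 4(ii). By Markov's inequality, the irregular points have $\nu$-mass $o_P(m^{-\kappa\rho})$.

At a regular point, (3), (6) and (17) give
$$HF(x)\le\kappa H+C+2\Lambda-2V(x),$$
and we also have
$$V(x)\ge\sum_{l\le l_j}\frac{W_{2l-1}(x)}l+\frac\gamma2\ln l_j-C.$$
Put $z=\kappa H/2+\Lambda+C'$ for a large constant $C'$. For $x\in E_j$ with $j\in\mathcal J$, define
$$\phi(x)=I\Big[\sum_{l\le l_j}\frac{W_{2l-1}(x)}l+\frac\gamma2\ln l_j\ge z\Big],$$
and set $\phi=0$ elsewhere. Every regular point with $\phi(x)=1$ has $F(x)<0$ and is misclassified. So, when (6) and (17) hold,
$$\mathcal E(B_\mu)\ge\Psi-o_P(m^{-\kappa\rho}),\qquad\text{where }\Psi=\int\Delta\phi\,d\nu.\tag{18}$$

*The mean of $\Psi$.* Work on the event $\mathcal G$ of Appendix A.7, Step 2. The conclusions (13) and (14) of that step use only $a<1/(2\gamma+2)$, so they hold for $\kappa=1$ as well.

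By (14), the labels of the first $2l_j$ neighbors of $x\in E_j$ are dominated by the steps of a walk with drift $s_j$. By Lemma 1(ii),
$$\mathbb E[\phi(x)\mid\mathbf X]\ge\Pr\nolimits_{s_j}(N_z\le l_j)\ge c\Pr\nolimits_0(N_z\le l_j).$$
For any $N\ge1$, the smallest $j\ge1$ with $s_j^{-2}\ge N$ satisfies $s_j\ge N^{-1/2}/2$. Either this $j$ belongs to $\mathcal J$, or $N^{-1/2}\le2m^{-a_0}$. Hence, for large $m$,
$$\mathbb E[\Psi\mid\mathbf X]\ge c\sum_{j\in\mathcal J}s_j^{1+\alpha}\Pr\nolimits_0(N_z\le l_j)\ge c\Big(\mathbb E_0N_z^{-(1+\alpha)/2}-Cm^{-a_0(1+\alpha)}\Big)\ge c\,m^{-\kappa\rho}.$$
The last step uses Lemma 1(i) and $a_0(1+\alpha)>\kappa\rho$.

*Concentration.* By (13) with $k=\lfloor m^{2a}\rfloor$,
$$\operatorname{Var}(\Psi\mid\mathbf X)\le Cm^{2a-1}\,\mathbb E[\Psi\mid\mathbf X].$$
Since $\alpha<\gamma$ and $\gamma\ge1$,
$$2a+\kappa\rho<(3+\alpha)a<\frac{3+\gamma}{2\gamma+2}\le1.$$
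Chebyshev's inequality now shows that $\Psi\ge cm^{-\kappa\rho}/2$ with probability tending to one. Together with (17) and (18), this proves the lower bound in probability. Taking $\delta=1/2$ and using Theorem 1 gives $\mathbb E\,\mathcal E(B_\mu)\asymp m^{-\kappa\rho}$. ∎
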